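\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}

\title{\(O(n^2\log^{12}n)\) Input Additions Suffice for \(n\times n\)\\
Matrix Multiplication at Rank \(O(n^{2.893})\)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a truly subcubic bilinear algorithm for matrix multiplication in
which both inputs are preprocessed at nearly linear cost. It has
\(O(n^{2.893})\) products and output additions, yet all its operands are
formed with \(O(n^2\log^{12}n)\) additions. We also determine how many
additions it costs to save a moderate factor \(S\) in multiplications, up to
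a power of \(\log S\). For large \(n\) and \(4\le S\le2^{\sqrt{\log n}}\),
the least overhead of an algorithm with \(r\le n^3/S\) products, meaning its
additions beyond the \(r-n^2\) needed to accumulate them, lies between
\(\Omega(n^2\log S)\) and \(O(n^2\log^4S)\). Blocking with \(\omega\le9/4\)
gives overhead \(n^2S^{1/3+o(1)}\). All counts are in the three-stage bilinear
model with \(x\pm y\) gates, and the algorithms are valid over every
associative ring. Both upper bounds come from storing the encodings of many
subproblems in shared tables. The lower bound adapts an argument of Raz.

\medskip
\noindent\textbf{Keywords.}
Fast matrix multiplication; bilinear algorithms; additive complexity;
addition--multiplication tradeoffs; transposition principle.
\end{abstract}

\section{Introduction}

Fast matrix multiplication pays for its saved products with additions. The
schoolbook method has \(n^3\) products and does no work on its inputs.
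Strassen's recursion~\cite{strassen69} has \(n^{\log_27}\) products and spends
the same order of additions preparing their operands. Much effort has gone
into lowering this price. For \(3\times3\) matrices at rank 23, the addition
count recently fell from 58~\cite{perminov} through 56~\cite{sun} to the
\(13+14+28=55\) of Karunaratne and Idamekorala~\cite{ki}, and
Sidebottom~\cite{sidebottom} reports that 55 is optimal over the published
catalogue of schemes. Alternative bases, sparse decompositions and batching
reduce the leading constant of the recursion~\cite{karstadt,beniamini,almanyu}.

The optimality proof in~\cite{ki} starts from a simple floor: up to sign,
every distinct operand that is not an input entry needs a gate of its own.
This floor also limits the recursion. The scheme of~\cite{ki} has 20
pairwise nonproportional left forms, so its \(k\)-th power needs at least
\(20^k-9^k\approx n^{2.73}\) left additions, however they are scheduled. It is
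natural to ask whether this is inherent. Must a polynomial saving in products
be paid for with polynomially more than \(n^2\) distinct operands? We show
that it need not.

\begin{theorem}\label{thm:main}
Over any associative ring, two \(n\times n\) matrices can be multiplied by a
three-stage bilinear algorithm with \(O(n^{2.893})\) products,
\(O(n^2\log^{12}n)\) additions in each input stage, and \(O(n^{2.893})\)
additions in the output stage.
\end{theorem}

Table~\ref{tab:compare} compares this with what blocking yields from the
current exponent bounds over \(\mathbb C\), namely
\(\omega\le9/4\)~\cite{openai94} and
\(\omega(1,t,1)\le1+t+1/(4t)\) for \(t\ge1/2\)~\cite{uznanski}. Blocking can
make one input cheap. When both input exponents are pushed to 2, however, the
product exponent goes to 3.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{@{}lccc@{}}
\toprule
Method & Left additions & Right additions & Products\\
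\midrule
One square block & \(9/4\) & \(9/4\) & \(9/4\)\\
Blocks \(\langle n,n,\sqrt n\rangle\) & \(2\) & \(5/2\) & \(5/2\)\\
Blocks \(\langle n^{1/t},n,n^{1/t}\rangle\), \(t\ge1\) &
\(2+\frac1{4t^2}\) & \(2+\frac1{4t^2}\) & \(3-\frac1t+\frac1{4t^2}\)\\
\midrule
\textbf{Theorem~\ref{thm:main}} & \(\mathbf2\) & \(\mathbf2\) & \(\mathbf{2.893}\)\\
\bottomrule
\end{tabular}
\caption{Upper bounds on the exponents of \(n\), ignoring factors \(n^{o(1)}\).}
\label{tab:compare}
\end{table}

The output stage cannot be as cheap, since reducing \(r\) products to \(n^2\)
outputs takes at least \(r-n^2\) additions. Call all additions beyond that
number, in the three stages together, the \emph{overhead}. It is zero for the
schoolbook method and \(55-14=41\) for the circuit of~\cite{ki}. Our second
result bounds the overhead needed to save a factor \(S\) in products.

\begin{theorem}\label{thm:overhead}
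There are absolute constants \(c_0,c_1>0\) such that, for
\(2\le S\le n^{c_0}\), there is a three-stage algorithm for \(n\times n\)
matrix multiplication, valid over every associative ring, with at most
\(n^3/S\) products and overhead
\[
O\!\left(n^2\log^4S\cdot\exp\!\Big(c_1\frac{\log^2S}{\log n}\Big)\right).
\]
Conversely, for \(n\ge3\), every three-stage algorithm over \(\mathbb Z\) with
\(x\pm y\) gates and at most \(n^3/S\) products has overhead at least
\(\lfloor n^2/6\rfloor\log_2(S/2)\).
\end{theorem}

Thus, for large \(n\) and \(4\le S\le2^{\sqrt{\log n}}\), the least overhead
per matrix entry is between \(\Omega(\log S)\) and \(O(\log^4S)\). For a small
fixed \(\delta>0\), rank \(n^{3-\delta}\) is attained with overhead
\(n^{2+O(\delta^2)}\). In comparison, running the schoolbook method on
\(b\times b\) blocks that are multiplied with exponent \(\omega\) saves
\(S=b^{3-\omega-o(1)}\) at overhead \(n^2b^{\omega-2+o(1)}\). With the current
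bound on \(\omega\), this is \(n^2S^{1/3+o(1)}\). That estimate would become
\(n^2S^{o(1)}\) only if \(\omega=2\).

The new ingredient is a way to let many subproblems share their operands. We
write their inputs into one array and transform it once. Each subproblem then
reads the same table along a different choice of axes. What it reads is mixed
with the other subproblems' data, but the linear map that undoes the mixing
can be moved to another side of the algorithm.

Several other ingredients are borrowed. Restricting a tensor power to words of
one type and discarding random collisions is part of the laser
method~\cite{strassen87,cw}, and covering the resulting holes with several
copies is in the spirit of~\cite{dwz}. The identity in
Section~\ref{sec:twisted} is a form of Strassen's tensor
from~\cite{strassen87}. Section~\ref{sec:untwist} is a quantitative version of
the untwisting step of~\cite{openai2258,openai94}, explained in~\cite{li}, and
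uses the sphere construction of Behrend~\cite{behrend}; see
also~\cite{beker}. Playing a first-order gain against a second-order loss, as
in Section~\ref{sec:three}, appears for a different problem in~\cite{anv}. The
lower bound in Theorem~\ref{thm:overhead} follows the method of
Morgenstern~\cite{morgenstern} and Raz~\cite{raz}.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:tables} builds
the shared tables. Section~\ref{sec:program} gives the program for
Theorem~\ref{thm:main}. Section~\ref{sec:three} proves the upper bound of
Theorem~\ref{thm:overhead}, and Section~\ref{sec:lower} proves the lower
bounds. Section~\ref{sec:audit} collects the numerical facts used.

These results do not improve \(\omega\), and the constructions are not
practical. We make no claim that 2.893 or the powers of the logarithms are
best possible. We also leave open whether a truly subcubic algorithm can have
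total overhead \(n^{2+o(1)}\). As far as we know, no truly subcubic bilinear
algorithm with only \(n^{2+o(1)}\) distinct operands on both sides was
previously known.

\section{Schemes and cost conventions}
\label{sec:model}

A scheme of rank \(r\) is an integer identity
\begin{equation}\label{eq:scheme}
\tr(ABZ)=\sum_{i=1}^rU_i(A)\,V_i(B)\,W_i(Z),
\end{equation}
where \(A,B,Z\) are \(n\times n\) matrices of indeterminates and the linear
forms \(U_i,V_i,W_i\) are the rows of \(r\times n^2\) matrices \(U,V,W\). As
in~\cite{ki}, a \emph{three-stage algorithm} applies \(U\) to \(A\) and \(V\)
to \(B\) by separate linear circuits, forms the products \(U_i(A)V_i(B)\) in
this order, and applies \(W^T\) to them. The result is \(AB\) over every
associative ring. A gate \(x\pm y\) costs one addition; copying and negation
are free. Terms of~\eqref{eq:scheme} with a zero factor are always deleted.
Such deletions, and setting inputs to zero, increase no cost. We may therefore
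pad matrices with zeros.

Let \(C(F)\) be the least number of gates that compute the integer matrix
\(F\). The transposition principle~\cite{bcs} says that
\(C(F^T)=C(F)+r-N\) for an \(r\times N\) matrix with no zero row or column.
The least overhead with which a scheme can be run is therefore
\begin{equation}\label{eq:overhead}
C(U)+C(V)+C(W).
\end{equation}
For a \(q\times q\) matrix \(G\), applying \(G\) along one axis at a time gives
\begin{equation}\label{eq:yates}
C(G^{\otimes K})\le C(G)\,Kq^{K-1}.
\end{equation}

We also use the theorem of Cantor and Kaltofen~\cite{ck}: over any ring, two
polynomials of degree less than \(L\) can be multiplied by a bilinear
algorithm with integer coefficients, using \(O(L\log L)\) products and
\(O(L\log L\log\log L)\) additions and subtractions in its three stages.

\section{From separate encodings to shared tables}
\label{sec:tables}

Fix \(G\in\mathrm{GL}_q(\mathbb Z)\), with rows and columns indexed by
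\(\Sigma=\{0,\dots,q-1\}\). Fix \(1\le s<q\), and call the letters
\(0,\dots,s-1\) \emph{low}. The \emph{low set} of a word is the set of
positions of its low letters. Given \(K=k+k'\), \(0\le e\le k\) and
\(0\le f\le k'\), put
\begin{align*}
P&=\{\zeta\in\Sigma^{k}:\zeta\text{ has exactly }e\text{ low letters}\},\\
Q&=\{\eta\in\Sigma^{k'}:\eta\text{ has exactly }f\text{ low letters}\},\\
\Lambda&=\{\xi\in\Sigma^{K}:\xi\text{ has exactly }e+f\text{ low letters}\}.
\end{align*}
The \emph{encoding} of an array \(x\) on \(P\times Q\) is
\[
\widehat x(a,\eta)=\sum_{\zeta\in P}G^{\otimes k}(a,\zeta)\,x(\zeta,\eta),
\qquad a\in\Sigma^k,\ \eta\in Q.
\]
It is longer than \(x\) by the factor \(q^k/|P|\), which is exponential in
\(k\) in our applications. We will use the encodings of many arrays without
computing any of them.

\subsection{Reading an encoding from a table}

A permutation \(\pi\) of the \(K\) positions acts on \(\Sigma^K\). Write
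\(\pi(a,b)\) for the image of the concatenation of \(a\in\Sigma^k\) and
\(b\in\Sigma^{k'}\). Let \(\Gamma\) consist of the rows of
\((G^{-1})^{\otimes k'}\) indexed by \(Q\).

\begin{lemma}\label{lem:read}
Let \(\alpha\) be an array on \(\Sigma^K\) that vanishes outside \(\Lambda\),
and let \(X=G^{\otimes K}\alpha\) be its \emph{table}. For all \(\pi\),
\(a\in\Sigma^k\) and \(\eta\in Q\),
\[
\sum_{b\in\Sigma^{k'}}\Gamma(\eta,b)\,X(\pi(a,b))
=\sum_{\zeta\in P}G^{\otimes k}(a,\zeta)\,\alpha(\pi(\zeta,\eta)).
\]
\end{lemma}

\begin{proof}
The matrix \(G^{\otimes K}\) commutes with permutations of the positions, so
\[
X(\pi(a,b))=\sum_{\zeta\in\Sigma^k}\sum_{\eta'\in\Sigma^{k'}}
G^{\otimes k}(a,\zeta)\,G^{\otimes k'}(b,\eta')\,\alpha(\pi(\zeta,\eta')).
\]
Summing against \(\Gamma(\eta,\cdot)\) selects \(\eta'=\eta\). Since \(\eta\)
has \(f\) low letters, \(\pi(\zeta,\eta)\) lies in \(\Lambda\) only when
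\(\zeta\in P\).
\end{proof}

\subsection{Filling the tables}

One array occupies the subset \(\pi(P\times Q)\) of \(\Lambda\). By varying
\(\pi\), we can store at least \(|\Lambda|/2\) entries in a few tables.

\begin{lemma}\label{lem:random}
Let \(H=\lceil|\Lambda|/(2|P||Q|)\rceil\). There are permutations
\(\pi_{i,h}\), for \(1\le i\le K\) and \(1\le h\le H\), and a circuit of at
most \(C(G)K^2q^{K-1}\) gates with the following property. From arrays
\(x_1,\dots,x_H\) on \(P\times Q\), it computes tables \(X_1,\dots,X_K\) such
that, for all \(h,a,\eta\),
\begin{equation}\label{eq:shared}
\widehat x_h(a,\eta)=\sum_{b\in\Sigma^{k'}}\Gamma(\eta,b)
\sum_{i=1}^KX_i(\pi_{i,h}(a,b)).
\end{equation}
\end{lemma}

\begin{proof}
Put
\[
p=\frac{|P||Q|}{|\Lambda|}=\binom ke\binom{k'}f\Big/\binom K{e+f}\le1.
\]
Then \((H-1)p<1/2\) and \(Hp\le1\). Choose the \(\pi_{i,h}\) independently and
uniformly. Call a triple \((h,\zeta,\eta)\), with
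\((\zeta,\eta)\in P\times Q\), \emph{blocked in table \(i\)} if
\(\pi_{i,h}(\zeta,\eta)\in\pi_{i,h'}(P\times Q)\) for some \(h'\ne h\).

A fixed word of \(\Lambda\) lies in \(\pi_{i,h'}(P\times Q)\) with probability
\(p\). Hence a triple is blocked in a given table with probability at most
\(1/2\), and in all \(K\) tables with probability at most \(2^{-K}\). This
event depends on the triple only through \(h\) and the low sets of \(\zeta\)
and \(\eta\). There are \(Hp\binom K{e+f}<2^K\) choices of these data. We can
therefore fix permutations for which every triple is unblocked in some table.
Assign each triple to one such table.

Form \(\alpha_i\) by writing \(x_h(\zeta,\eta)\) at
\(\pi_{i,h}(\zeta,\eta)\) for each triple assigned to table \(i\), and zero
elsewhere. No entry of an array \(x_{h'}\) with \(h'\ne h\) is written inside
\(\pi_{i,h}(P\times Q)\), since its triple would be blocked. Thus \(\alpha_i\)
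is well defined, and \(\alpha_i(\pi_{i,h}(\zeta,\eta))\) is
\(x_h(\zeta,\eta)\) for the assigned \(i\) and zero for every other \(i\).
Set \(X_i=G^{\otimes K}\alpha_i\). Summing Lemma~\ref{lem:read} over \(i\)
gives~\eqref{eq:shared}, and~\eqref{eq:yates} gives the cost.
\end{proof}

When every letter of \(\zeta\) is low, one table is enough, provided we shrink
\(Q\) slightly.

\begin{lemma}\label{lem:greedy}
Suppose \(e=k\). For some \(H\), there are permutations
\(\pi_1,\dots,\pi_H\) and sets \(Q_1,\dots,Q_H\subseteq Q\), of a common size
at least \(|Q|/2\), such that the sets \(\pi_h(P\times Q_h)\) are disjoint and
cover at least half of \(\Lambda\). Consequently, arrays \(x_h\) on
\(P\times Q_h\) can be stored, with at most \(C(G)Kq^{K-1}\) gates, in one
table \(X\) satisfying
\begin{equation}\label{eq:single}
\widehat x_h(a,\eta)=\sum_{b\in\Sigma^{k'}}\Gamma(\eta,b)\,X(\pi_h(a,b))
\qquad(\eta\in Q_h).
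\end{equation}
\end{lemma}

\begin{proof}
Each \(k\)-set of positions lies in \(t=\binom{k'}f\) sets of size \(k+f\).
Initially all \((k+f)\)-sets are unclaimed. While more than half are
unclaimed, averaging gives a \(k\)-set \(\sigma\) with more than \(t/2\)
unclaimed supersets. Let a new index \(h\) claim exactly \(\lceil t/2\rceil\)
of them, and let \(\pi_h\) carry the first \(k\) positions to \(\sigma\).

Since \(e=k\), the low set of \(\pi_h(\zeta,\eta)\) does not depend on
\(\zeta\in P\). Let \(Q_h\) consist of the \(\eta\) for which this set is
claimed by \(h\). Then \(|Q_h|=\lceil t/2\rceil|Q|/t\), and the disjointness
and covering statements hold when the process stops. Write
\(x_h(\zeta,\eta)\) at \(\pi_h(\zeta,\eta)\), and apply Lemma~\ref{lem:read}
and~\eqref{eq:yates}.
\end{proof}

\section{The complete subcubic program}
\label{sec:program}

We now prove Theorem~\ref{thm:main}. For a large integer \(\ell\), take
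\[
q=3,\quad s=1,\quad
G=\begin{pmatrix}1&0&0\\1&1&0\\1&0&1\end{pmatrix},\quad
(k,e)=(4\ell,2\ell),\quad(k',f)=(5\ell,\ell),\quad K=9\ell.
\]
The only low letter is 0, and \(C(G)=2\). Put
\[
M=\binom{4\ell}{2\ell},\qquad m=4^\ell|Q|=64^\ell\binom{5\ell}{\ell},
\]
so that \(|P||Q|=Mm\). The usual bounds on the largest term of a binomial
expansion give
\begin{equation}\label{eq:sizes}
\frac{16^\ell}{4\ell+1}\le M\le16^\ell,\qquad
\frac{(5^5/4)^\ell}{5\ell+1}\le m\le(5^5/4)^\ell,\qquad
|\Lambda|\ge\frac{3^K}{K+1}.
\end{equation}
Consecutive values of \(m\) have bounded ratio, so it suffices to treat
\(n=m\). Index the rows of \(A\) and the columns of \(B\) by
\(\{1,2\}^{2\ell}\times Q\).

\subsection{Twisted sums of outer products}
\label{sec:twisted}

Let \(\tau\) range over the \(M\) subsets of \(\{1,\dots,4\ell\}\) of size
\(2\ell\), and let \(\bar\tau\) be the complement. For
\(c\in\{1,2\}^{4\ell}\), write \(c_\tau\) for the subword on \(\tau\). Given
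vectors \(x_\tau,y_\tau\) of length \(m\), define their \emph{twisted sum} by
\[
\Phi(x,y)(c,\eta,\eta')=\sum_\tau x_\tau(c_{\bar\tau},\eta)\,y_\tau(c_\tau,\eta').
\]
The term for \(\tau\) is the full \(m\times m\) outer product of \(x_\tau\)
and \(y_\tau\), with its entries listed in an order that depends on \(\tau\).

A word in \(P\) is determined by its zero set and its subword of nonzero
letters. Regard \(x\) as an array on \(P\times Q\) by placing \(x_\tau\) on
the words with zero set \(\tau\). Regard \(y\) as such an array by placing
\(y_\tau\) on the words with zero set \(\bar\tau\). Let
\[
\Delta=\begin{pmatrix}-1&1&0\\-1&0&1\end{pmatrix}
\]
be rows 1 and 2 of \(G^{-1}\).

\begin{lemma}\label{lem:twisted}
\(\displaystyle\Phi(x,y)(c,\eta,\eta')=\sum_{a\in\Sigma^k}
\Delta^{\otimes k}(c,a)\,\widehat x(a,\eta)\,\widehat y(a,\eta')\).
\end{lemma}

\begin{proof}
For single letters,
\[
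\sum_a\Delta(c,a)G(a,\zeta)G(a,\zeta')
=G(c,\zeta)G(c,\zeta')-G(0,\zeta)G(0,\zeta').
\]
This is 1 if \((\zeta,\zeta')\) is \((0,c)\), \((c,0)\) or \((c,c)\), and is 0
otherwise. So \(x(\zeta,\eta)y(\zeta',\eta')\) occurs on the right of the
lemma, with coefficient 1, exactly when every position has one of these three
forms. The zero sets of \(\zeta\) and \(\zeta'\) are then disjoint. Each has
size \(k/2\), so they are some \(\tau\) and \(\bar\tau\), and the nonzero
subwords are \(c_{\bar\tau}\) and \(c_\tau\).
\end{proof}

\subsection{Untwisting with polynomials}
\label{sec:untwist}

To separate the terms of a twisted sum, we give its inputs polynomial entries
with carefully chosen exponents.

\begin{lemma}\label{lem:sphere}
For large \(\ell\), there are integers \(L,w\) with
\(M\le L\le3\ell^8w\) and \(w\le\ell^{16}M^{4/3}\), integers
\(g_\tau\in[0,L)\), and sets \(E_\tau\) of \(w\) integers in \([0,L)\), such
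that \(g_{\tau'}-g_\tau\notin E_\tau-E_\tau\) whenever \(\tau'\ne\tau\).
\end{lemma}

\begin{proof}
Let \(N=\ell^3\) and \(d=\lceil\log_NM\rceil+3\). Then
\(MN^3\le N^d\le MN^4\), and \(d\le\ell\) for large \(\ell\). The squared norm
takes at most \(dN^2\) values on \(\{0,\dots,N-1\}^d\). We can therefore
choose \(M\) distinct vectors \(\gamma_\tau\) of equal norm in this box. The
function \(v\mapsto\langle\gamma_\tau,v\rangle\) takes at most \((dN)^2\)
values on \(\{0,\dots,dN-1\}^d\), so it is constant on a subset \(F_\tau\) of
size \(w=(dN)^{d-2}\).

Read vectors as digit strings in base \(\beta=(d+1)N\). This turns
\(\gamma_\tau\) into \(g_\tau\) and \(F_\tau\) into \(E_\tau\), all below
\(L=\beta^d\). We have
\[
M\le L\le3(dN)^d\le3\ell^8w,\qquad
w\le(\ell N)^d=(N^d)^{4/3}\le\ell^{16}M^{4/3}.
\]
Suppose \(g_{\tau'}-g_\tau\in E_\tau-E_\tau\). Then, for some
\(v,v'\in F_\tau\), the vector \(\gamma_{\tau'}-\gamma_\tau-v+v'\) has value
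zero in base \(\beta\). Its coordinates have absolute value less than
\(\beta\), so it is the zero vector. Hence
\(\langle\gamma_\tau,\gamma_{\tau'}-\gamma_\tau\rangle=0\). The two vectors
have equal norm, so they coincide and \(\tau'=\tau\).
\end{proof}

Since \(16^{7/3}<5^5/4\), the bounds~\eqref{eq:sizes} give \(Mw\le m\) for
large \(\ell\). Split the inner index of \(AB\) into
\(\nu=\lceil m/(Mw)\rceil\) chunks of length \(Mw\), padding the last one.
Then
\begin{equation}\label{eq:chunks}
\nu L\le6\ell^8m/M.
\end{equation}
Within a chunk, label the columns of \(A\) and the corresponding rows of \(B\)
as \(A_{\tau,v}\) and \(B_{\tau,v}\), with \(v\in E_\tau\). For a central
indeterminate \(T\), put
\begin{equation}\label{eq:polys}
x_\tau=\sum_{v\in E_\tau}A_{\tau,v}T^v,\qquad
y_\tau=\sum_{v\in E_\tau}B_{\tau,v}T^{L+g_\tau-v}.
\end{equation}
These have degree less than \(2L\). The term for \(\tau\) in \(\Phi(x,y)\)
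involves the exponents \(L+g_\tau+v-v'\) with \(v,v'\in E_\tau\). By
Lemma~\ref{lem:sphere}, such an exponent equals \(L+g_{\tau'}\) exactly when
\(\tau=\tau'\) and \(v=v'\). The coefficient of \(T^{L+g_\tau}\) in
\(\Phi(x,y)\) is thus the matrix \(\sum_vA_{\tau,v}B_{\tau,v}\), listed in the
order belonging to \(\tau\). Reordering these matrices and adding them over
all \(\tau\) and all chunks gives \(AB\).

The map \(\Phi\) is additive in each argument, so it can replace the product
in any integer bilinear identity. The Cantor--Kaltofen algorithm therefore
reduces each polynomial twisted sum to \(O(L\log L)=O(L\ell)\) twisted sums
over the ground ring. By~\eqref{eq:chunks}, their total number is
\[
J=O(\ell^9m/M).
\]

\subsection{Input networks}

The left network does the following, and the right network does the same with
\(y\).
\begin{enumerate}
\item Arrange the entries of \(A\) as the polynomials~\eqref{eq:polys}. This
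is free.
\item Apply the Cantor--Kaltofen input stage to each of these \(\nu Mm\)
polynomials. This costs \(O(\nu MmL\ell\log\ell)=O(\ell^{10}m^2)\) additions
and yields \(J\) arrays on \(P\times Q\).
\item Group the arrays into batches of \(H\), padding the last batch, and
apply Lemma~\ref{lem:random} to each batch.
\end{enumerate}
By~\eqref{eq:sizes}, \(3^K\le(K+1)|\Lambda|\le2(K+1)HMm\). Step 3 therefore
costs
\[
O\big((J/H+1)K^23^K\big)=O\big(K^3JMm+K^23^{9\ell}\big)=O(\ell^{12}m^2),
\]
where we used \(3^9<(5^5/4)^2\). Each input network has
\(O(n^2\log^{12}n)\) gates.

\subsection{Bilinear layer}

For each batch, with left tables \(X_i\) and right tables \(Y_i\), and for
each of its twisted sums \(h\), form the products
\begin{equation}\label{eq:products}
X_i(\pi_{i,h}(a,b))\cdot Y_{i'}(\pi_{i',h}(a,b'))
\qquad(1\le i,i'\le K,\ a\in\Sigma^{4\ell},\ b,b'\in\Sigma^{5\ell}).
\end{equation}
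Every operand is a table entry, so no further input additions are needed.
By~\eqref{eq:sizes}, the number of products is at most
\begin{equation}\label{eq:count}
JK^23^{14\ell}=O\big(\ell^{11}(m/M)3^{14\ell}\big)
\le\ell^{O(1)}m^3\left(\frac{3^{14}}{5^{10}}\right)^{\ell}.
\end{equation}
This is \(O(n^{2.893})\), because
\[
3-\frac{\log(5^{10}/3^{14})}{\log(5^5/4)}=2.8928\ldots<2.893.
\]

\subsection{Output network}

\begin{enumerate}
\item For each twisted sum and each \((a,b,b')\), add the \(K^2\)
products~\eqref{eq:products}.
\item Apply \(\Delta^{\otimes4\ell}\otimes\Gamma\otimes\Gamma\) to the
resulting array. By~\eqref{eq:shared}, the two factors \(\Gamma\) produce
\(\widehat x_h(a,\eta)\widehat y_h(a,\eta')\). By Lemma~\ref{lem:twisted}, the
final result is \(\Phi(x_h,y_h)\).
\item Apply the Cantor--Kaltofen output stage to each of the \(m^2\) entries
in each chunk.
\item Select the coefficients of \(T^{L+g_\tau}\), reorder, and add.
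\end{enumerate}
The matrix in step 2 consists of rows of \((G^{-1})^{\otimes14\ell}\).
By~\eqref{eq:yates}, steps 1 and 2 cost \(O(JK^23^{14\ell})\) additions. Since
\(M\le L\), steps 3 and 4 cost
\(O(\nu m^2L\ell\log\ell)=O(\ell^{10}m^3/M)\). As \(m^2\le3^{14\ell}\), the
bound in~\eqref{eq:count} covers the whole output network. This proves
Theorem~\ref{thm:main}.\qed

\section{Shared tables on all three sides}
\label{sec:three}

In Section~\ref{sec:program}, the output network absorbed both maps
\(\Gamma\). For Theorem~\ref{thm:overhead} we use tables for all three factor
maps, and each side passes its map \(\Gamma\) to a neighbouring side.

\subsection{Extending a rank-23 scheme}

Let \((U^0,V^0,W^0)\) be an integer rank-23 scheme for \(3\times3\) matrices,
such as the one printed in~\cite{ki}. Substituting the identity matrix for
\(B\) in~\eqref{eq:scheme} expresses every entry of \(A\) as an integer
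combination of the forms \(U^0_i(A)\). So \(U^0\) has an integer left inverse,
and its nine columns are the first columns of some
\(G_U\in\mathrm{GL}_{23}(\mathbb Z)\). Cyclic symmetry of the trace gives
\(G_V\) and \(G_W\) in the same way.

For integers \(k\ge1\) and \(\kappa\ge5k\), apply Lemma~\ref{lem:greedy} with
\[
q=23,\quad s=9,\quad K=23\kappa,\quad j=9\kappa,\quad e=k,\quad f=j-k.
\]
The sets \(Q_h\) and permutations \(\pi_h\) do not depend on \(G\), so they
serve all three sides. Put
\[
I=\{(h,\eta):1\le h\le H,\ \eta\in Q_h\},\qquad
I'=\{1,\dots,H\}\times\Sigma^{k'},\qquad\lambda=|I'|/|I|.
\]
Since \(j/K=s/q\), Stirling's formula gives
\(|\Lambda|/23^K=\Omega(K^{-1/2})\). Moreover,
\[
\frac{|Q|/23^{k'}}{|\Lambda|/23^K}
=\prod_{i=0}^{k-1}\frac{j-i}{K-i}\cdot\frac Kj
\ge\prod_{i=0}^{k-1}\Big(1-\frac ij\Big)\ge\exp(-k^2/j),
\]
using \(1-t\ge\exp(-2t)\) for \(0\le t\le1/2\). Hence
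\begin{equation}\label{eq:lambda}
\lambda\le2\cdot23^{k'}/|Q|=O\big(\sqrt K\exp(k^2/j)\big).
\end{equation}

\subsection{Passing the read-out maps around the trace}

First let \(n=3^k|I|\), and view \(A\) as an \(I\times I\) array of
\(3^k\times3^k\) blocks. The positions in a block are labelled by the \(9^k\)
words \(\zeta\in P\), so \(A\) is a family of \(I\times I\) matrices
\(A_\zeta\). Put
\(\widehat A_a=\sum_{\zeta\in P}G_U^{\otimes k}(a,\zeta)A_\zeta\), and define
\(\widehat B_a,\widehat Z_a\) with \(G_V,G_W\). The \(k\)-th tensor power of
the base scheme says that
\[
\tr(ABZ)=\sum_{a\in\Sigma^k}\tr(\widehat A_a\widehat B_a\widehat Z_a).
\]

Fix a column index. The entries of the matrices \(A_\zeta\) in this column
form arrays on the sets \(P\times Q_h\), which we store in one table using
\(G_U\). Let \(A^\flat_a\) be the matrix with row set \(I'\) whose entry in
row \((h,b)\) and a given column is entry \(\pi_h(a,b)\) of that column's
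table. Then~\eqref{eq:single} reads
\(\widehat A_a=D_UA^\flat_a\). Here \(D_U\) is the block diagonal
\(I\times I'\) matrix whose block \(h\) consists of rows \(Q_h\) of
\((G_U^{-1})^{\otimes k'}\). It does not depend on \(a\). In the same way,
using \(G_V\) and \(G_W\), we get \(\widehat B_a=D_VB^\flat_a\) and
\(\widehat Z_a=D_WZ^\flat_a\).

The tables are formed by the same linear map on every column. Hence, for any
matrix \(D\) with row set \(I\), the family \(AD=(A_\zeta D)_\zeta\) satisfies
\((AD)^\flat_a=A^\flat_aD\). Cyclicity of the trace now gives
\begin{equation}\label{eq:cyclic}
\tr(ABZ)=\sum_{a\in\Sigma^k}
\tr\big((AD_V)^\flat_a\,(BD_W)^\flat_a\,(ZD_U)^\flat_a\big).
\end{equation}
The three matrices in each term have size \(I'\times I'\), and all their
entries are table entries. Expanding each trace by the schoolbook formula
yields a scheme \((U,V,W)\) with
\begin{equation}\label{eq:rank3}
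r\le23^k|I'|^3=(23/27)^k\lambda^3n^3.
\end{equation}

To evaluate \(U\), first multiply each of the \(9^k|I|\) rows of the matrices
\(A_\zeta\) by \(D_V\). By~\eqref{eq:yates}, this costs \(O(K|I'|)\) per row
and \(O(K\lambda n^2)\) in total. Then store the resulting \(\lambda n^2\)
entries in tables. A table costs \(O(K23^K)\) and holds at least
\(|\Lambda|/2=\Omega(23^K/\sqrt K)\) entries, so this costs
\(O(K^{3/2}\lambda n^2)\). The same applies to \(V\) and \(W\).
By~\eqref{eq:overhead} and~\eqref{eq:lambda}, the overhead is
\begin{equation}\label{eq:over3}
O\big(n^2K^2\exp(k^2/j)\big).
\end{equation}

If \(n\) is a multiple of \(3^k|I|\), replace \(I\) and \(I'\) by the
corresponding number of disjoint copies, with one table per copy in each
column. Both~\eqref{eq:rank3} and~\eqref{eq:over3} are unchanged. Since
\(3^k|I|\le|\Lambda|\le23^K\), padding extends them, up to constant factors,
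to every \(n\ge23^K\).

\subsection{Choosing the parameters}

For a large absolute constant \(c_2\), take
\[
k=\lceil c_2\ln S\rceil,\qquad
\kappa=\min\big\{k^2,\lfloor(\log_{23}n)/23\rfloor\big\}.
\]
Then \(n\ge23^K\) and \(K\le23k^2\). If \(2\le S\le n^{c_0}\), with \(c_0\)
small in terms of \(c_2\), we also have \(\kappa\ge5k\), and so
\(3k^2/j\le k/15\). As \(\ln(27/23)>0.16\), equations~\eqref{eq:lambda}
and~\eqref{eq:rank3} give
\[
r=O\big(n^3k^3\exp(-0.09k)\big).
\]
This is at most \(n^3/S\) when \(c_2\) is large enough. Finally,
\(K^2=O(\log^4S)\) and \(k^2/j=O(1+\log^2S/\log n)\). Substituting
in~\eqref{eq:over3} proves the upper bound of
Theorem~\ref{thm:overhead}.\qed

\section{Why these addition counts are nearly optimal}
\label{sec:lower}

\begin{proposition}\label{prop:lower}
Every integer scheme of rank \(r\) for \(n\times n\) matrices, \(n\ge3\),
satisfies
\[
\min\{C(U),C(V)\}\ge\frac{n^3-r}{2n},\qquad
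C(U)+C(V)+C(W)\ge\Big\lfloor\frac{n^2}6\Big\rfloor\log_2\frac{n^3}{2r}.
\]
\end{proposition}

The first inequality shows that the input costs in Theorem~\ref{thm:main} are
optimal up to logarithmic factors. The second, with~\eqref{eq:overhead},
completes Theorem~\ref{thm:overhead}.

\begin{proof}
In an optimal circuit for \(U\), at least \(n^2-2C(U)\) entries \(A_{ij}\)
feed no gate. Such an entry occurs only in left forms equal to
\(\pm A_{ij}\). Its coefficient in \(\tr(ABZ)\) is \(\sum_lB_{jl}Z_{li}\), a
bilinear form of rank \(n\), so it needs at least \(n\) products of its own.
Hence \(r\ge n(n^2-2C(U))\). The same argument applies to \(V\).

For the second inequality we follow~\cite{morgenstern,raz}. Regard linear
forms as vectors in Euclidean space, and let \(d=\lfloor n^2/6\rfloor\). In a
linear circuit, the largest volume \(\|f_1\wedge\dots\wedge f_d\|\) spanned by
\(d\) available forms is initially 1. By multilinearity and the triangle
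inequality, each gate at most doubles it.

Choose \(d\) rows of \(U\) in turn, each at maximal distance from the span of
the earlier ones. These distances do not increase, and their product is at
most \(2^{C(U)}\). Every row of \(U\) is therefore within \(2^{C(U)/d}\) of
the span of the chosen rows. If \(\Pi_U\) is the orthogonal projection onto
the complement of this span, then \(\|\Pi_UU_i\|\le2^{C(U)/d}\) for all \(i\).
Define \(\Pi_V\) and \(\Pi_W\) likewise.

Let \(\mathcal M\) be the coefficient tensor of \(\tr(ABZ)\), and put
\(\mathcal M'=(\Pi_U\otimes\Pi_V\otimes\Pi_W)\mathcal M\). We have
\(\|\mathcal M\|^2=n^3\), and contracting any one side of \(\mathcal M\) with
a unit vector leaves squared norm \(n\). The three projections commute, and
each removes at most \(d\) dimensions from its side. So
\(\langle\mathcal M,\mathcal M'\rangle\ge n^3-3dn\ge n^3/2\). On the other
hand, \(|\tr(ABZ)|\le\|A\|\|B\|\|Z\|\) for real matrices in the Frobenius
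norm. Applying this to each term
\(\Pi_UU_i\otimes\Pi_VV_i\otimes\Pi_WW_i\) of \(\mathcal M'\) gives
\[
n^3/2\le\langle\mathcal M,\mathcal M'\rangle\le r\,2^{(C(U)+C(V)+C(W))/d}.
\qedhere
\]
\end{proof}

We close with the reason that Theorem~\ref{thm:main} has a fixed exponent
rather than \(\omega\). Repeated operands can themselves be used to speed up
matrix multiplication, as in~\cite{kmw}. If the left forms have \(D\)
directions, used \(r_1,\dots,r_D\) times, then \(\mathcal M\) is a restriction
of \(\bigoplus_u\langle1,1,r_u\rangle\). Over \(\mathbb C\), Strassen's
spectral theory~\cite{strassen88} supplies a functional that is monotone under
restriction, additive on direct sums, and takes the value
\(a^{\theta_1}b^{\theta_2}c^{\theta_3}\) on \(\langle a,b,c\rangle\), with
\(\theta_1+\theta_2+\theta_3=\omega\). After rotating the three sides we may
assume \(\theta_3\le\omega/3\). Thus
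\[
n^\omega\le\sum_ur_u^{\omega/3}\le D^{1-\omega/3}r^{\omega/3}.
\]
Any family with \(D=n^{2+o(1)}\) and \(r=O(n^\rho)\) therefore has
\(\rho\ge5-6/\omega\), which exceeds \(\omega\) unless \(\omega=2\).

\section{Numerical audit trail}
\label{sec:audit}

The two theorems use no computer search. Their numerical content is listed in
Table~\ref{tab:audit}. Apart from standard estimates, their proofs rely only
on the transposition principle, the Cantor--Kaltofen theorem, and the
existence of an integer rank-23 scheme. In particular, they do not use
\(\omega\le9/4\).

\begin{table}[htbp]
\centering
\small
\begin{tabular}{@{}ll@{}}
\toprule
Use & Check\\
\midrule
Products are saved in \eqref{eq:count} & \(3^7=2187<3125=5^5\)\\
The exponent is below 2.893 &
\(\ln(5^{10}/3^{14})>0.7138\) and \(\ln(5^5/4)<6.661\)\\
A chunk fits: \(16^{7/3}<5^5/4\) &
\(2^{34}=17179869184<30517578125=5^{15}\)\\
Last batch and output steps 3--4 &
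\(3^9<(5^5/4)^2=610351.5625<3^{14}\)\\
Products are saved in Section~\ref{sec:three} & \(\ln(27/23)-1/15>0.09\)\\
\bottomrule
\end{tabular}
\caption{The numerical inequalities used in the proofs.}
\label{tab:audit}
\end{table}

\section{Statement on the use of AI}

An AI system found these constructions and wrote this paper, starting
from~\cite{ki}. The proofs have not been machine-checked, and the circuits
have not been implemented.

\begin{thebibliography}{99}

\bibitem{anv}
Josh Alman, Jakob Nogler, and Virginia Vassilevska Williams.
``Subquadratic Time Matrix Multiplication Data Structures Beyond the Dual
Exponent, with Applications.'' arXiv:2612.46974.

\bibitem{almanyu}
Josh Alman and Hantao Yu.
``Improving the Leading Constant of Matrix Multiplication.''
arXiv:2410.20538, 2024.

\bibitem{behrend}
Felix A. Behrend.
``On Sets of Integers Which Contain No Three Terms in Arithmetical
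Progression.'' \emph{Proceedings of the National Academy of Sciences}
32:331--332, 1946.

\bibitem{beker}
Adrian Beker. ``Improved Bounds for Skew Corner-Free Sets.'' Preprint, 2024.

\bibitem{beniamini}
Gal Beniamini and Oded Schwartz.
``Faster Matrix Multiplication via Sparse Decomposition.''
In \emph{Proceedings of SPAA}, 2019.

\bibitem{bcs}
Peter B\"urgisser, Michael Clausen, and M. Amin Shokrollahi.
\emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem{ck}
David G. Cantor and Erich Kaltofen.
``On Fast Multiplication of Polynomials over Arbitrary Algebras.''
\emph{Acta Informatica} 28:693--701, 1991.

\bibitem{cw}
Don Coppersmith and Shmuel Winograd.
``Matrix Multiplication via Arithmetic Progressions.''
\emph{Journal of Symbolic Computation} 9:251--280, 1990.

\bibitem{dwz}
Ran Duan, Hongxun Wu, and Renfei Zhou.
``Faster Matrix Multiplication via Asymmetric Hashing.''
In \emph{Proceedings of FOCS}, 2023.

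\bibitem{karstadt}
Elaye Karstadt and Oded Schwartz.
``Matrix Multiplication, a Little Faster.''
\emph{Journal of the ACM} 67(1):1--31, 2020.

\bibitem{ki}
Samurdhi Karunaratne and Anushka Idamekorala.
``55 Additions Suffice for \(3\times3\) Matrix Multiplication at Rank 23.''
arXiv:2607.28676, 2026.

\bibitem{kmw}
Manuel Kauers, Jakob Moosbauer, and Isaac Wood.
``Exploiting the Structure in Tensor Decompositions for Matrix
Multiplication.'' arXiv:2602.11041, 2026.

\bibitem{li}
Baitian Li.
``Semidirect Sums of Tensors and the Matrix Multiplication Exponent.''
arXiv:2611.04175, 2026.

\bibitem{morgenstern}
Jacques Morgenstern.
``Note on a Lower Bound of the Linear Complexity of the Fast Fourier
Transform.'' \emph{Journal of the ACM} 20(2):305--306, 1973.

\bibitem{openai2258}
OpenAI. ``Complex Matrix Multiplication Below 2.258 and Rectangular Bounds.''
Preprint, \url{https://github.com/openai/math}, 2026.

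\bibitem{openai94}
OpenAI. ``An Upper Bound of 9/4 for the Matrix Multiplication Exponent.''
Preprint, \url{https://github.com/openai/math}, 2026.

\bibitem{perminov}
Andrew I. Perminov.
``A 58-Addition, Rank-23 Scheme for General \(3\times3\) Matrix
Multiplication.'' arXiv:2512.21980, 2025.

\bibitem{raz}
Ran Raz. ``On the Complexity of Matrix Product.''
\emph{SIAM Journal on Computing} 32(5):1356--1369, 2003.

\bibitem{sidebottom}
Greg Sidebottom.
``A 55-Addition Rank-23 Scheme for \(3\times3\) Matrix Multiplication via
Exact Two-Sided Minimization.'' arXiv:2610.27451, 2026.

\bibitem{strassen69}
Volker Strassen. ``Gaussian Elimination Is Not Optimal.''
\emph{Numerische Mathematik} 13:354--356, 1969.

\bibitem{strassen87}
Volker Strassen. ``Relative Bilinear Complexity and Matrix Multiplication.''
\emph{Journal f\"ur die reine und angewandte Mathematik} 375/376:406--443,
1987.

\bibitem{strassen88}
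Volker Strassen. ``The Asymptotic Spectrum of Tensors.''
\emph{Journal f\"ur die reine und angewandte Mathematik} 384:102--152, 1988.

\bibitem{sun}
Yinqi Sun.
``An Exact 56-Addition, Rank-23 Scheme for General \(3\times3\) Matrix
Multiplication.'' arXiv:2604.27645, 2026.

\bibitem{uznanski}
Przemys{\l}aw Uzna\'nski.
``Rectangular Matrix Multiplication from Polynomial Products.''
arXiv:2610.10494, 2026.

\end{thebibliography}
\end{document}
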